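# Counting process intensity estimation under arbitrary exposure: minimax integrated square error and the price of feedback

Claude

*Autonomous unpublished manuscript*

Error formulae for intensity estimators in the multiplicative intensity model usually require the exposure to stay close to a positive deterministic function. We dispense with this requirement. The intensity is assumed to be bounded and to lie in a known ball of the Besov space $B^s_{pp}$, $s>1/p$, either globally or between a fixed number $K\ge2$ of unknown jump points. We give an explicit functional which equals the minimax mean integrated square error, up to constants, for every deterministic exposure. We then let the exposure be any predictable process, and ask how much is lost because it can react to earlier events. Suppose that the functional of the realized exposure is at most $\rho$. Without jumps, the worst-case loss factor has exact order $1$, $(\log^*\rho^{-1})^{2s}$ or $(\log\log\rho^{-1}/\log\log\log\rho^{-1})^{2s+1-2/p}$, according as $p>2$, $p=2$ or $p<2$, where $\log^*$ is the iterated logarithm. With jumps and $p\ge2$, it has exact order $\log\log\rho^{-1}$.

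*Keywords:* Besov space; counting process; irregular design; minimax risk; multiplicative intensity model; predictable exposure

## 1. Introduction

In the model of Aalen (1978), a counting process $N$ on $[0,1]$ has intensity $\alpha(t)Y(t)$. The function $\alpha$ is unknown, and the exposure $Y$ is observed and predictable. Much of the model's appeal is that nothing more need be said about $Y$. Units may enter, leave or be withdrawn in response to everything that has happened so far; see Andersen *et al.* (1993).

The theory of mean integrated square error (MISE) gives up most of this freedom. Following Ramlau-Hansen (1983) and Hall and Patil (1995), Patil and Wood (2004) proved that a thresholded wavelet estimator of order $r$ and primary scale $h$ satisfies

$$\mathrm{MISE}\sim\frac1{nh}\int\frac{\alpha}{u}+\mathrm{const}\cdot h^{2r}\int(\alpha^{(r)})^2,\tag{1.1}$$

even when $\alpha$ has finitely many jumps. They assume that $Y/n$ is within $O(n^{-1/2})$ of a continuous positive function $u$, and is bounded below with high probability. They also comment that their proof appears to need these conditions.

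Three questions remain. What replaces (1.1) when the exposure vanishes, oscillates or is otherwise irregular? When are discontinuities free? And may an exposure that reacted to the data be treated as though it had been fixed in advance?

We answer these questions, up to constant factors, for bounded intensities in a known $B^s_{pp}$ ball with $s>1/p$, allowing either no jumps or a fixed number $K\ge2$ of them.

Theorem 2.1 gives the minimax MISE for each deterministic exposure, with no regularity condition and no logarithmic gap. Jumps add a single term, the finest resolution at which at most one cell is expected to be free of events.

Theorem 2.2 shows that one estimator attains this benchmark for all predictable exposures, apart from a very slowly growing factor. Theorem 2.3 shows that the factor is best possible, except perhaps when jumps are combined with $p<2$. Thus feedback costs only a constant for Hölder classes, a power of $\log^*$ for $L^2$-Sobolev classes, and a factor $\log\log$ for the piecewise versions of both.

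Later work on Aalen's model mostly uses a loss weighted by the exposure or its mean, or assumes that the exposure is of order $n$. See Reynaud-Bouret (2006), Baraud and Birgé (2009), Comte *et al.* (2011) and Donnet *et al.* (2017).

The results closest to Theorem 2.1 concern regression. Kerkyacharian and Picard (2004), Gaïffas (2009) and Antoniadis *et al.* (2014) treat irregular designs under structural conditions on the design density. For Hölder exponents up to one, Pathak *et al.* (2022) bound the risk by integrals of reciprocal local design masses, like the variance term that we use when $p=2$. Pathak *et al.* (2024) give a variational expression for the minimax risk over ellipsoids under general exogenous designs. We know of no earlier formula, valid for every design, when $p<2$ or when there are jumps.

Data-dependent designs are known to introduce logarithmic factors in parametric and pointwise problems; see Lai and Wei (1982), Delattre and Gaïffas (2011) and Lattimore (2023). To our knowledge the corresponding cost for integrated error has not been determined.

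We use three established ideas: fitting a function to local averages at all scales (Nemirovskii 1985), adaptive dyadic partitions (Birman and Solomyak 1967), and sparse two-point priors (Donoho and Johnstone 1994). The new ingredients are a way of setting the tolerance of each cell from the exposure just before it, and a stopping rule which shows that this cannot be improved.

The theorems are stated in Section 2. Section 3 contains the lemmas, and Section 4 the main proofs.

## 2. Main results

Sections 2.1–2.3 define the function classes, the risk functional and the estimator. The theorems follow in Section 2.4, and Section 2.5 has two examples.

### 2.1. Wavelet classes

Fix $1\le p\le\infty$, $s>1/p$, $L>0$ and an integer $m>s$. Put

$$\sigma=s-1/p,\qquad \gamma=2\sigma+1>1 .$$

Let $\phi,\psi$ be compactly supported orthonormal father and mother wavelets of class $C^m$ (Daubechies 1992). Let $\Theta_0$ consist of the functions $\alpha:[0,1]\to[0,2]$ having a representation

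$$\alpha(t)=\mathrm{const}+\sum_k c_k\phi(t-k)+\sum_{j\ge0}\sum_k\theta_{jk}\psi(2^jt-k),\qquad \|(c_k)\|_p+\|(2^{j\sigma}\theta_{jk})\|_p\le L.\tag{2.1}$$

Condition (2.1) describes a $B^s_{pp}$ ball modulo constants. It is a Sobolev ball when $p=2$ and a Hölder–Zygmund ball when $p=\infty$. The upper bound 2 only fixes the unit of exposure.

Let $\Theta_K$ consist of the functions which, for some $0=x_0\le\dots\le x_{K+1}=1$, agree on each $(x_l,x_{l+1}]$ with a member of $\Theta_0$. **Throughout, $K=0$ or $K\ge2$.**

Positive constants $c,C,\rho_0$, and those implied by $\asymp$, depend only on $s,p,L,K,m$ and the wavelets. They never depend on the exposure. The norm of $L^2[0,1]$ is written $\|\cdot\|$.

### 2.2. The risk functional

Let $H=\{1,\frac12,\frac14,\dots\}$. A *cell* is an interval $((k-1)h,kh]\subset(0,1]$ with $h\in H$ and $k$ an integer. Its two halves are its *children*. The left neighbour of $I$ of the same length is denoted by $I^-$. For an integrable function $y\ge0$, write

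$$y(I)=\int_Iy,\qquad v_I=\frac1{1+y(I)} .$$

When $p\ne2$, put $\kappa=sp/(p-2)$, with $\kappa=s$ for $p=\infty$, and for $h\in H$ define

$$\tau_I=h^\sigma(|I|/h)^\kappa.\tag{2.2}$$

The variance term is the following sum over cells:

$$V_h(y)=\begin{cases}\sum_I|I|\min(v_I,\tau_I^2),&p>2,\\[2pt] \sum_{|I|=h}|I|\,v_I,&p=2,\\[2pt] \sum_{|I|\ge h}|I|\,v_I\exp(-\tau_I^2/v_I),&p<2.\end{cases}$$

Define

$$\Phi(y)=\inf_{h\in H}\{h^\gamma+V_h(y)\},\qquad \Gamma(y)=\min\Big\{h\in H:\sum_{|I|=h}e^{-y(I)}\le1\Big\}.\tag{2.3}$$

Put $\Psi=\Phi$ if $K=0$, and $\Psi=\Phi+\Gamma$ if $K\ge2$. The sum defining $\Gamma$ is the expected number of cells without events when $\alpha\equiv1$.

We have $\kappa\ge\sigma$ for $p>2$ and $\kappa<-1$ for $p<2$. Hence $V_h(y)$ is non-increasing in both $h$ and $y$, as is the sum defining $\Gamma$. Also $0<\Psi(y)\le C$. Direct calculation gives

$$|I|\tau_I^2=h^\gamma(\tau_I/|I|^\sigma)^p\quad(p\ne2,\infty),\qquad |I|\tau_I^2\le h^\gamma\quad(p<2,\ |I|\ge h).\tag{2.4}$$

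### 2.3. The estimator

Let $N$ have intensity $\alpha Y$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. We assume only that $Y\ge0$ is predictable and that $\int_0^1Y<\infty$ almost surely. Its law may depend on $\alpha$ in any way. The quantities $v_I$ are now computed from $Y$.

For a cell $I$ and a function $f$, put

$$\langle f\rangle_I=\frac{\int_IfY}{Y(I)},\qquad d_I(f)=\Big|\min\Big\{2,\frac{N(I)}{Y(I)}\Big\}-\langle f\rangle_I\Big|.$$

If $Y(I)=0$, take $\langle f\rangle_I$ to be the Lebesgue average and $N(I)/Y(I)=0$.

Fix a target $\rho\in H$. Let $h$ be the largest element of $H$ with $h^\gamma\le\rho$, so that $h\ge\rho$.

A *system* consists of the family $\mathcal C$ of all cells of certain lengths, each at least $\rho$, together with thresholds $\tau_I\ge0$ depending only on $|I|$. For a system, define

$$w_I=v_Ie^{-\tau_I^2/v_I},\qquad u_I=\rho^2+w_{I^-},\qquad \tilde v_I=v_I\log(e+v_I/u_I),\tag{2.5}$$

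where $w_{I^-}=0$ if $I$ has no left neighbour. Its *contrast* is

$$\sum_{I\in\mathcal C}|I|Z_I(f),\qquad Z_I(f)=\{d_I(f)^2-32\tilde v_I\}_+ .$$

A cell whose exposure is much smaller than that of its predecessor therefore receives extra tolerance.

The contrast $S_1$ for the smooth part is defined as follows.

* If $p=2$, it is that of the system $\{|I|=h\}$ with $\tau_I=0$.
* If $p<2$, it is that of the system $\{|I|\ge h\}$ with thresholds (2.2).
* If $p>2$, take $\tau_I$ from (2.2). Call $I$ *thin* if $v_I>\tau_I^2$ and *full* otherwise. Call $I$ *usable* if it is full and $I^-$ has a thin child. Only finitely many cells are full. Put
$$S_1(f)=\sum_{I\text{ usable}}|I|\tau_I^2\{d_I(f)/\tau_I\}^q,\qquad q=2+1/\kappa .$$

If $K\ge2$, let $S_2$ be the contrast of the system $\{|I|\ge\rho\}$ with $\tau_I^2=\rho/|I|$. If $K=0$, let $S_2=0$.

Put $S=S_1+S_2$, and choose $\hat\alpha_\rho\in\Theta_K$ with $S(\hat\alpha_\rho)\le\inf_{\Theta_K}S+\rho$. The first suitable member of a fixed $L^1$-dense sequence in $\Theta_K$ is a measurable choice, because $S$ is continuous under bounded almost everywhere convergence.

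Finally, put $\hat\alpha=\hat\alpha_{\hat\rho}$, where $\hat\rho$ is the smallest element of $H$ exceeding $\Psi(Y)$. If there is no such element, put $\hat\alpha\equiv1$.

### 2.4. Main results

For a deterministic exposure $y$, the process $N$ is Poisson. Write

$$R(y)=\inf_{\tilde\alpha}\sup_{\alpha\in\Theta_K}\mathrm E_\alpha\|\tilde\alpha-\alpha\|^2$$

for the minimax MISE in this case.

**Theorem 2.1.** *For every integrable $y\ge0$,*

$$c\,\Psi(y)\le R(y)\le C\,\Psi(y).$$

Let $\log^*x$ be the number of successive logarithms needed to reduce $x$ to at most 1. For small $\rho$, define

$$\Pi_0(\rho)=\begin{cases}1,&p>2,\\ (\log^*\rho^{-1})^{\gamma},&p=2,\\ (\log\log\rho^{-1}/\log\log\log\rho^{-1})^{\gamma},&p<2.\end{cases}$$

Put $\Pi=\Pi_0$ if $K=0$, and $\Pi(\rho)=\Pi_0(\rho)+\log\log\rho^{-1}$ if $K\ge2$.

**Theorem 2.2.** *For every exposure as in Section 2.3, every $\alpha\in\Theta_K$ and every $0<\rho\le\rho_0$,*

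$$\mathrm E\big[\|\hat\alpha-\alpha\|^2\,\mathbf 1\{\Psi(Y)\le\rho\}\big]\le C\rho\,\Pi(\rho).$$

By a *feedback rule* we mean a known function which specifies $Y(t)$ from $t$ and the path of $N$ before $t$, and which is the same for all $\alpha$.

**Theorem 2.3.** *Suppose that $K=0$ or $p\ge2$. For each $0<\rho\le\rho_0$ there are an integer $n\le\rho^{-C}$ and a feedback rule with values in $\{0,n\}$ such that $\Psi(Y)\le\rho$ for every path, while*

$$\inf_{\tilde\alpha}\sup_{\alpha\in\Theta_K}\mathrm E_\alpha\|\tilde\alpha-\alpha\|^2\ge c\rho\,\Pi(\rho).$$

*If $K=0$ and $p=2$, one may take $\rho\asymp n^{-2s/(2s+1)}$.*

**Remark 2.1** *Comparison with the classical formula.* For $p=2$ we have $\gamma=2s$, and Jensen's inequality gives $V_h(y)\le h^{-1}\int1/y$. So the correct form of (1.1) averages the exposure over cells before inverting it.

For $y\equiv n$ and any $p$, the two terms in $\Phi$ balance when $h^\gamma\asymp n^{-2s/(2s+1)}$. Cells of length about $n^{-1/(2s+1)}$ then dominate $V_h$. Thus $\Phi\asymp n^{-2s/(2s+1)}$, while $\Gamma\asymp n^{-1}\log n$. In general, admitting $K\ge2$ jumps leaves the order of $R(y)$ unchanged if and only if $\Gamma(y)=O\{\Phi(y)\}$.

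**Remark 2.2** *The price of feedback.* Had it been fixed in advance, every exposure produced by the rule in Theorem 2.3 would permit MISE of order $\rho$. No estimator achieves that order when $\Pi$ is unbounded, even with knowledge of the rule. For Sobolev classes this happens already at the classical rate.

**Remark 2.3** *Regression.* Theorem 2.1 also holds for regression with independent standard normal errors and any finite design in $(0,1]$, with $y(I)$ the number of design points in $I$. Replace $N(I)/y(I)$ by the cell mean, truncated to $[0,2]$. The proof uses the distribution of the data only through independence on disjoint cells, the tail bound (3.2), and the second moment of a likelihood ratio. The first two persist. The last becomes $\exp\{\sum_i(\alpha'-\alpha)^2(t_i)\}$, which satisfies the same bounds.

**Remark 2.4** *Limitations.* Our constants, unlike those in (1.1), are not exact, and the estimator uses knowledge of the class. We do not treat $K=1$. When $K\ge2$ and $p<2$, Theorems 2.1 and 2.2 hold, but we do not claim that $\Pi$ is optimal.

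### 2.5. Two examples

Take $p=2$. Suppose that $n$ machines work in shifts, so that $y$ is alternately $n$ and $0$ on intervals of length $\delta\le\frac14$. Then $\int1/y=\infty$. A cell of length $h\ge4\delta$ has exposure of order $nh$, whereas a fixed proportion of the cells of length $h\le\delta/4$ have none. Hence

$$\Phi\asymp n^{-2s/(2s+1)}+\delta^{2s},\qquad \Gamma\asymp n^{-1}\log n+\delta .$$

Now suppose that the machines are commissioned gradually, with $y(t)=nt^a$ for a fixed $a\in(0,1)$. The $k$th cell of length $h$ has exposure of order $nh^{a+1}k^a$. Therefore, with constants now depending on $a$,

$$\Phi\asymp n^{-2s/(2s+1)},\qquad\Gamma\asymp n^{-1/(a+1)}.$$

Smooth intensities can be estimated at the classical rate for every such $a$. Discontinuities are free only when $a\le1/(2s)$.

## 3. Auxiliary results

### 3.1. Two inequalities

We use two standard facts; see Brémaud (1981, Chapter VI). First, for bounded predictable $g>-1$, the process

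$$\exp\Big\{\int_0^t\log(1+g)\,\mathrm dN-\int_0^tg\alpha Y\Big\}\tag{3.1}$$

is a non-negative local martingale, and hence a supermartingale. Secondly, under a bounded feedback rule, the law of $N$ has density $\prod_T\{\alpha(T)Y(T)\}\exp\{\int(1-\alpha Y)\}$ relative to a unit Poisson process. The product is over the event times.

**Lemma 3.1.** *Let $0\le\alpha\le2$, let $I=(t,t']$ be a cell, and put $\xi=d_I(\alpha)$. For $x>0$ and any $\mathcal F_t$-measurable $u>0$,*

$$P(\xi>x,\ v_I\le u\mid\mathcal F_t)\le4e^{-x^2/(8u)}.\tag{3.2}$$

*Consequently, for $q\ge2$,*

$$\mathrm E[\xi^q\mathbf 1\{v_I\le u\}\mid\mathcal F_t]\le C_qu^{q/2},\tag{3.3}$$

$$\mathrm E\big[\{\xi^2-32v_I\log(e+v_I/u)\}_+\mid\mathcal F_t\big]\le Cu.\tag{3.4}$$

*Proof.* Since $\xi\le2$, (3.2) is trivial unless $x<2$ and $u<1$. Put $\Delta=N(I)-\int_I\alpha Y$. For $|\theta|\le1$ we have $e^\theta-1-\theta\le\theta^2$, so (3.1) gives

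$$\mathrm E[\exp\{\theta\Delta-2\theta^2Y(I)\}\mid\mathcal F_t]\le1 .$$

On the event in (3.2), $Y(I)\ge u^{-1}-1>0$ and $|\Delta|>xY(I)$. For one of the choices $\theta=\pm x/4$, the exponent is then at least $x^2Y(I)/8\ge x^2/(8u)-\frac12$. Markov's inequality gives (3.2), and integration gives (3.3).

In (3.4), the event $\{v_I\le u\}$ contributes at most $Cu$, by (3.3). For $k\ge1$, the event $\{2^{k-1}u<v_I\le2^ku\}$ contributes at most

$$\int_{16\cdot2^ku\log(e+2^{k-1})}^\infty4e^{-z/(8\cdot2^ku)}\,\mathrm dz=\frac{32\cdot2^ku}{(e+2^{k-1})^2}.$$

These terms sum to at most $Cu$. □

**Lemma 3.2.** *Let $t_I$ be the left endpoint of the cell $I$. Suppose that $X_I\ge0$, that $U_I\ge0$ is $\mathcal F_{t_I}$-measurable, and that $\mathrm E[X_I\mid\mathcal F_{t_I}]\le U_I$. Then, for $a>0$,*

$$\mathrm E\Big[\sum_IX_I\,\mathbf 1\Big\{\sum_IU_I\le a\Big\}\Big]\le a .$$

*Proof.* Take finitely many cells, numbered in order of their left endpoints. The event $A_k=\{U_1+\dots+U_k\le a\}$ belongs to $\mathcal F_{t_k}$ and contains $\{\sum_IU_I\le a\}$. Moreover,

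$$\mathrm E\sum_kX_k\mathbf 1_{A_k}\le\mathrm E\sum_kU_k\mathbf 1_{A_k}\le a.$$

Monotone convergence completes the proof. □

### 3.2. Some lemmas

The next lemma shows that the extra tolerance in (2.5) cannot be large throughout a long run of cells. It is the source of the factor $\Pi$.

**Lemma 3.3.** *Let $D\ge1$, $\tau\ge0$, $\delta>0$ and $v_0,\dots,v_D\in(0,1]$. Put*

$$w_k=v_ke^{-\tau^2/v_k},\qquad \tilde v_k=v_k\log\Big(e+\frac{v_k}{\delta+w_{k-1}}\Big),\qquad T=\tau^2+e\max_{0\le k\le D}w_k .$$

(i) *If $A\ge1$ and $A^D\ge\log(e+\delta^{-1})$, then $\min_{1\le k\le D}\tilde v_k\le2AT$.*

(ii) *If $\tau=0$ and $D\ge\log^*\delta^{-1}$, then $\min_{1\le k\le D}\tilde v_k\le2T$.*

*Proof.* Either $v_k\le\tau^2$ or $v_k\le ew_k$. Hence $x_k=T/v_k\ge1$.

(i) Since $\tau^2\le T$, we have $v_k/w_{k-1}\le x_{k-1}e^{x_{k-1}}$. Also $e+xe^x\le e^{2x}$ for $x\ge1$. Therefore

$$\tilde v_k\le(T/x_k)\min\{2x_{k-1},\log(e+\delta^{-1})\}.$$

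If every $\tilde v_k$ exceeded $2AT$, we would have $x_{k-1}>Ax_k$ for all $k$. We would also have $\log(e+\delta^{-1})>2Ax_1\ge2A^D$, a contradiction.

(ii) Now $\tilde v_k\le(T/x_k)\log\{e+\min(x_{k-1},\delta^{-1})\}$. If every $\tilde v_k$ exceeded $2T$, then

$$\min(x_{k-1},\delta^{-1})>e^{2x_k}-e\ge e^{x_k}\qquad(1\le k\le D).$$

Starting from $x_D\ge1$, this gives $\log^*\delta^{-1}>D$, again a contradiction. □

For an interval $Q$, let $e_Q(g)$ be the error of best uniform approximation of $g$ on $Q$ by polynomials of degree less than $m$. The following estimate is standard.

**Lemma 3.4.** *If $g\in\Theta_0-\Theta_0$, the sequence $e_Q(g)/|Q|^\sigma$, indexed by all cells, has $\ell^p$ norm at most $C$.*

*Proof.* Use (2.1), treating the $\phi$ terms as part of level $j=0$. Let $|Q|=2^{-i}$, and let $\mu_j(Q)$ be the largest $|\theta_{jk}|$ among the terms whose supports meet $Q$.

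If $j\ge i$, level $j$ contributes at most $C\mu_j(Q)$ to $e_Q(g)$. If $j<i$, it contributes at most $C2^{-(i-j)m}\mu_j(Q)$, by Taylor's theorem. The $\ell^p$ norm of $\mu_j(Q)$ over cells of length $2^{-i}$ is at most $C2^{(i-j)_+/p}\|\theta_{j\cdot}\|_p$. Hence

$$2^{i\sigma}\big\|(e_Q(g))_{|Q|=2^{-i}}\big\|_p\le C\sum_j2^{-|i-j|\min(\sigma,\,m-s)}\,2^{j\sigma}\|\theta_{j\cdot}\|_p .$$

Now apply Young's convolution inequality. □

**Lemma 3.5.** *Divide an interval $Q$ into $2m$ equal consecutive parts. For $1\le i\le m$, let $I_i$ be a cell contained in part $2i$. Then, for every exposure and every bounded measurable $g$,*

$$\sup_Q|g|\le C\Big\{e_Q(g)+\max_i|\langle g\rangle_{I_i}|\Big\}.$$

*Proof.* Let $P$ be a best approximating polynomial. By the intermediate value theorem, $\langle P\rangle_{I_i}=P(x_i)$ for some $x_i$ in the closure of $I_i$. The points $x_i$ are at least $|Q|/(2m)$ apart. Lagrange interpolation therefore gives $\sup_Q|P|\le C\max_i|P(x_i)|$. Finally, $|P(x_i)|\le|\langle g\rangle_{I_i}|+e_Q(g)$. □

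**Lemma 3.6.** *Let $P_i$ be the law corresponding to $\alpha_i$, where $\|\alpha_i-\alpha_0\|^2\ge\delta$ for $1\le i\le\nu$. Suppose that a mixture $\bar P$ of $P_1,\dots,P_\nu$ has $\chi^2(\bar P,P_0)\le\frac14$, and that $P_0(G)\ge\frac34$. Then every estimator satisfies*

$$\max_{0\le i\le\nu}\mathrm E_i[\|\tilde\alpha-\alpha_i\|^2\mathbf 1_G]\ge\delta/16 .$$

*Proof.* The loss is at least $\delta/4$ either at $\alpha_0$ or at all of $\alpha_1,\dots,\alpha_\nu$. The total variation distance between $P_0$ and $\bar P$ is at most $\frac14$. So the risk at $\alpha_0$ and the mixture risk, both restricted to $G$, have sum at least $(\delta/4)\int_G\min(\mathrm dP_0,\mathrm d\bar P)\ge\delta/8$. □

## 4. Proofs of theorems

We begin with Theorem 2.2, whose proof also yields the upper bound in Theorem 2.1.

**Proof of Theorem 2.2.** Fix a sufficiently small $\rho\in H$, take $h$ as in Section 2.3, and let $E_\rho=\{\Psi(Y)<\rho\}$. We shall prove that

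$$\mathrm E[\|\hat\alpha_\rho-\alpha\|^2\mathbf 1_{E_\rho}]\le C\rho\,\Pi(\rho).\tag{4.1}$$

By the monotonicity noted in Section 2.2, $V_h(Y)\le\rho$ on $E_\rho$. If $K\ge2$, then also $\sum_{|I|=\rho}e^{-Y(I)}\le1$ on $E_\rho$.

*Step 1. The contrast at the true intensity.* We show that

$$\mathrm E[S(\alpha)\mathbf 1_{E_\rho}]\le C\rho.\tag{4.2}$$

On $E_\rho$, each of our systems satisfies

$$\sum_{I\in\mathcal C}|I|w_I\le4\rho.\tag{4.3}$$

For $S_1$ with $p\le2$, the left side is $V_h(Y)$. For $S_2$, let $|I|=k\rho$ and $x=Y(I)/k$. Jensen's inequality gives

$$ke^{-x}\le\sum_{J\subset I,\ |J|=\rho}e^{-Y(J)}\le1 .$$

If $k\ge2$, then $x\ge\log2$, so that $|I|v_I\le\rho/x\le2\rho$. The bound $|I|v_I\le2\rho$ is trivial for $k=1$. Therefore

$$|I|w_I\le2\rho e^{-x}\le\frac{2\rho}k\sum_{J\subset I,\ |J|=\rho}e^{-Y(J)}.$$

Summing over $I$ and over $k=1,2,4,\dots$ gives (4.3).

A system has at most $1+\log_2\rho^{-1}\le\rho^{-1}$ levels, so $\sum|I|u_I\le5\rho$ on $E_\rho$. Each $u_I$ is known at the left endpoint of $I$. Inequality (3.4) and Lemma 3.2 now give the required bound for the contrast of each system.

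For $S_1$ with $p>2$, (3.3) bounds the conditional mean of the term indexed by $I$ by

$$U_I=C|I|\tau_I^2\,\mathbf 1\{I^-\text{ has a thin child}\}.$$

Each thin cell is a child of $I^-$ for at most one $I$. Hence, on $E_\rho$,

$$\sum_I U_I\le C\sum_{J\text{ thin}}|J|\tau_J^2\le CV_h(Y)\le C\rho.$$

Lemma 3.2 completes the proof of (4.2).

For Steps 2–4 we work pathwise on $E_\rho$, and write

$$f=\hat\alpha_\rho,\qquad g=f-\alpha,\qquad W=\rho+S(f)+S(\alpha)\le2\rho+2S(\alpha).$$

*Step 2. The error on one interval.* Say that a system has property $(D,A)$ if every run of $D+1$ consecutive cells of equal length contains a cell $I$ with

$$\tilde v_I\le3A\big(\tau_I^2+e\max_Jw_J\big),$$

where the maximum is over the run. Suppose that this holds, with $A\ge1$. Let $M$ be the smallest power of two with $M\ge2m(D+2)$, so that $M\asymp D$.

Let $Q$ be an interval, and let $\ell$ be a length occurring in $\mathcal C$ with $M\ell\le|Q|<2M\ell$. Each of the $2m$ parts of $Q$ contains a run of $D+1$ cells of length $\ell$, and so contains a cell as above. For every cell of the system,

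$$\langle g\rangle_I^2\le2d_I(f)^2+2d_I(\alpha)^2\le128\tilde v_I+2Z_I(f)+2Z_I(\alpha).$$

Write $\tau(\ell)$ for the threshold at length $\ell$. Lemma 3.5 gives

$$\int_Qg^2\le C|Q|\{e_Q(g)^2+A\tau(\ell)^2\}+CAD\sum_{I\in\mathcal C,\ I\subset Q}|I|\{w_I+Z_I(f)+Z_I(\alpha)\}.\tag{4.4}$$

By (4.3), the last term sums to at most $CADW$ over any disjoint family of intervals.

*Step 3. The smooth part.* Let $J$ be an interval on which $g$ agrees with some $g_0\in\Theta_0-\Theta_0$, and abbreviate $e_Q(g_0)$ to $e_Q$. We construct a finite partition $\mathcal P$ of $(0,1]$ into cells such that

$$\sum_{Q\in\mathcal P}|Q|e_Q^2+\sum_{Q\in\mathcal P,\ Q\subset J}\int_Qg^2\le C\,\Pi_0(\rho)W.\tag{4.5}$$

(a) *The case $p=2$.* By Lemma 3.3(ii), property $(D,1)$ holds with $D=\log^*\rho^{-2}$. Since $\rho$ is small, $Mh\le1$. Let $\mathcal P$ consist of the cells of length $Mh$. Lemma 3.4 gives

$$\sum_{\mathcal P}|Q|e_Q^2\le C(Mh)^\gamma\le CD^\gamma\rho.$$

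As $\tau=0$ and $D\le D^\gamma$, (4.5) follows from (4.4).

(b) *The case $p<2$.* Let $D$ be the smallest positive integer with $D^{2\sigma D}\ge\log(e+\rho^{-2})$, and put $A=D^{2\sigma}$. Property $(D,A)$ holds by Lemma 3.3(i), and $AD=D^\gamma\asymp\Pi_0(\rho)$.

Put $\bar h=Mh\le1$, and let $t_Q$ be the threshold (2.2) with $\bar h$ in place of $h$. For $|Q|\ge\bar h$ we have $A\tau(|Q|/M)^2\le t_Q^2$.

Starting from $(0,1]$, split a cell whenever $|Q|>\bar h$ and $e_Q>t_Q$. Let $\mathcal P$ be the resulting partition. By (2.4) and Lemma 3.4,

$$\sum_{Q\text{ split}}|Q|t_Q^2\le\bar h^\gamma\sum_Q(e_Q/|Q|^\sigma)^p\le C\bar h^\gamma .$$

Each member of $\mathcal P$ is either a child of a split cell or is $(0,1]$ itself. In the latter case $|Q|t_Q^2\le\bar h^\gamma$, by (2.4). Hence $\sum_{\mathcal P}|Q|t_Q^2\le C\bar h^\gamma$.

A member of $\mathcal P$ with $e_Q>t_Q$ has length $\bar h$. Such cells contribute at most $C\bar h^\gamma$ to $\sum|Q|e_Q^2$, by Lemma 3.4 and the inclusion $\ell^p\subset\ell^2$. Since $\bar h^\gamma\le CD^\gamma\rho$, (4.4) gives (4.5).

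(c) *The case $p>2$.* We first show that the union of four consecutive full cells, of length $\ell$ say, contains a usable cell.

Choose a thin cell $J_0$ inside the first of the four. While $|J_i|<\ell$, let $J_{i+1}$ be the right neighbour of the parent of $J_i$. The right endpoint advances by at most $3|J_i|$ at each step, and so by less than $3\ell$ in total. All the $J_i$ therefore lie in the union, and the last of them is full. The first full cell in this sequence is usable.

Now let $M$ be the smallest power of two with $M\ge10m$. Call a cell $Q$ *covered* if all its subcells of length $|Q|/M$ are full. The cell $(0,1]$ is covered for small $\rho$, since otherwise $V_h(Y)\ge M^{-1-2\kappa}$. Starting from $(0,1]$, split a cell whenever both its children are covered. Let $\mathcal P$ be the resulting finite partition.

Each $Q\in\mathcal P$ is covered and contains a thin cell of length $|Q|/(2M)$. Hence

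$$\sum_{\mathcal P}|Q|\tau_Q^2\le CV_h(Y)\le C\rho .$$

For $p<\infty$, (2.4) gives $|Q|e_Q^2\le|Q|\tau_Q^2+h^\gamma(e_Q/|Q|^\sigma)^p$. For $p=\infty$, we have $e_Q\le C\tau_Q$. In both cases Lemma 3.4 yields $\sum_{\mathcal P}|Q|e_Q^2\le C\rho$.

Each of the $2m$ parts of $Q\in\mathcal P$ contains four consecutive full cells, and hence a usable cell $I$. By the choice of $q$, the quantity $|I|\tau_I^{2-q}$ is the same for all cells. Thus, for $d\ge0$,

$$|Q|d^2\le|Q|\tau_Q^2\{1+(d/\tau_Q)^q\}=|Q|\tau_Q^2+|I|\tau_I^2(d/\tau_I)^q .$$

Apply this with $d=d_I(f)$ and $d=d_I(\alpha)$, use Lemma 3.5, and sum over $Q\subset J$. This gives (4.5) with $\Pi_0=1$.

*Step 4. The jumps.* If $K=0$, take $J=(0,1]$ in (4.5).

If $K\ge2$, divide $(0,1]$ into at most $2K+1$ intervals $J$ of the kind used in Step 3. For each $J$, at most two cells $Q$ of its partition meet $J$ without being contained in it. Consider such a cell, and put $Q'=Q\cap J$.

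By Lemma 3.3(i), the system defining $S_2$ has property $(D,e)$ with $D=\lceil\log\log(e+\rho^{-2})\rceil$. Take the corresponding $M$ from Step 2. If $|Q'|<M\rho$, then $\int_{Q'}g^2\le4M\rho$. Otherwise (4.4) applies to $Q'$, with $|Q'|\tau(\ell)^2\le2M\rho$. In either case,

$$\int_{Q'}g^2\le C|Q|e_Q(g_0)^2+CDW .$$

Together with (4.5), this gives $\|g\|^2\le C\,\Pi(\rho)W$. Inequality (4.1) now follows from (4.2).

Finally, let $\rho\le\rho_0$ be arbitrary. On $\{\Psi(Y)\le\rho\}$ we have $\Psi(Y)<\hat\rho\le2\rho$. The expectation in the theorem is therefore at most

$$C\sum_{\rho'\in H,\ \rho'\le2\rho}\rho'\,\Pi(\rho')\le C\rho\,\Pi(\rho).\qquad\square$$

**Proof of Theorem 2.1.**

*Step 1. The upper bound.* When $Y=y$ is deterministic, $w_I$ is itself known at the left endpoint of $I$. We may therefore take $u_I=\rho^2+w_I$ in (2.5), and the proof of (4.2) is unchanged. Now every cell satisfies

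$$\tilde v_I\le v_I\log(e+e^{\tau_I^2/v_I})\le2v_I+\tau_I^2\le3(\tau_I^2+ew_I).$$

So every system has property $(1,1)$. Steps 2–4 above, with $D=A=1$, give (4.1) with $\Pi$ replaced by 1.

If $\Psi(y)$ is small, choose $\rho\in H$ with $\Psi(y)<\rho\le2\Psi(y)$ to obtain $R(y)\le C\Psi(y)$. Otherwise the bound $R(y)\le1$ suffices.

*Step 2. The bound $R\ge c\Phi$.* There is a fixed $j_0$ such that the closure of every cell $I$ of length $2^{-j}$ contains the support of some $\psi(2^{j+j_0}t-k)$. Choose one such function and call it $\psi_I$. The $\psi_I$ are orthogonal, and $\|\psi_I\|^2=2^{-j_0}|I|$.

Since $\sigma>0$, there is a constant $c_0>0$ such that $c_0\sup|\psi|\le\frac12$ and

$$\|(\theta_I/|I|^\sigma)\|_p\le2\quad\Longrightarrow\quad 1+c_0\sum_I\theta_I\psi_I\ \text{ lies in $\Theta_0$ and is at least }\tfrac12.\tag{4.6}$$

Let $h$ be the largest element of $H$ with $h^\gamma\le\Phi(y)/2$. Then $h^\gamma\ge c\Phi(y)$ and $V_h(y)\ge h^\gamma$. For the cells occurring in $V_h$, define

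$$a_I^2=\min(z_I,h^\gamma/|I|),\qquad \beta_I=|I|a_I^2/h^\gamma\le1,$$

where $z_I$ equals $\min(v_I,\tau_I^2)$, $v_I$ or $v_I+\tau_I^2$, according as $p>2$, $p=2$ or $p<2$.

We have $a_I\le\tau_I$ for $p>2$, and $a_I\ge\tau_I$ for $p<2$. Using (2.4) when $p\neq2,\infty$, we obtain

$$(a_I/|I|^\sigma)^p\le\beta_I\quad(p<\infty),\qquad a_I\le|I|^\sigma\quad(p=\infty).\tag{4.7}$$

We claim that

$$\sum_I\beta_I\exp(-a_I^2/v_I)\ge e^{-2}.\tag{4.8}$$

For $p\ge2$, this follows from $a_I^2\le v_I$ and $\sum\beta_I\ge1$. For $p<2$, note that $a_I^2/v_I\le1+\tau_I^2/v_I$. If some cell has $|I|v_I>h^\gamma$, then $\beta_I=1$ and $\tau_I^2<v_I$, so that cell alone gives (4.8). Otherwise $a_I^2\ge v_I$ for all the cells, and the sum is at least $e^{-1}V_h(y)/h^\gamma$.

By (4.8), we can choose finitely many cells and probabilities $0<\pi_I\le\frac12\exp(-a_I^2/v_I)$ with $\sum\pi_I\beta_I=1/20$. Let the $\omega_I$ be independent Bernoulli variables with means $\pi_I$, and put

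$$\alpha_\omega=1+c_0\sum_I\omega_Ia_I\psi_I,\qquad X=\sum_I\omega_I\beta_I .$$

By (4.6) and (4.7), $\alpha_\omega\in\Theta_0$ and $\alpha_\omega\ge\frac12$ whenever $X\le2$.

Fix $I$, and condition on values of the other coordinates for which $\sum_{J\ne I}\omega_J\beta_J\le1$. This event has probability at least $19/20$. On it, both values of $\omega_I$ give $X\le2$.

Let $P,P'$ be the laws for $\omega_I=0,1$, with intensity functions $\alpha,\alpha'$, and put $\Lambda=\mathrm dP'/\mathrm dP$. Then

$$\mathrm E'\Lambda=\exp\int\frac{(\alpha'-\alpha)^2}{\alpha}\,y\le\exp(a_I^2/v_I)\le\frac1{2\pi_I}.$$

By Jensen's inequality,

$$\int\min\{(1-\pi_I)\,\mathrm dP,\ \pi_I\,\mathrm dP'\}\ge\pi_I\,\mathrm E'\frac1{1+2\pi_I\Lambda}\ge\frac{\pi_I}2 .$$

The conditional Bayes risk for estimating $\omega_I$ under square loss is therefore at least $\pi_I/4$.

The maximum risk of any estimator is at least its Bayes risk restricted to $\{X\le2\}$. Bessel's inequality now gives

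$$R(y)\ge c\sum_I|I|a_I^2\pi_I=ch^\gamma/20,$$

as required.

*Step 3. The bound $R\ge c\Gamma$ for $K\ge2$.* At length $h=\Gamma(y)/2$ we have $\sum_{|I|=h}e^{-y(I)}>1$. So there are probabilities $\pi_I\le e^{-y(I)}$ on these cells with sum 1.

Take $\alpha_0\equiv1$ and $\alpha_I=1+\frac12\mathbf 1_I\in\Theta_K$. The likelihood ratios are independent under $P_0$. Also $e^{x/4}-1\le(e^x-1)/4$, by convexity. Hence

$$\chi^2\Big(\sum_I\pi_IP_I,\ P_0\Big)=\sum_I\pi_I^2(e^{y(I)/4}-1)\le\tfrac14 .$$

Lemma 3.6, with $G$ the whole space, gives $R(y)\ge h/64$. □

**Proof of Theorem 2.3.** If $K=0$ and $p>2$, take $Y\equiv n$ and use Theorem 2.1 and Remark 2.1. Three cases remain:

$$\text{(a) }K=0,\ p=2;\qquad\text{(b) }K=0,\ p<2;\qquad\text{(c) }K\ge2,\ p\ge2 .$$

The rule will suspend observation whenever the evidence for a local perturbation reaches a prescribed level.

*Step 1. Construction.* Let $h\in H$ be small. In the three cases respectively, put

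$$F(b)=e^{3b},\qquad F(b)=4D^{2\sigma-2\kappa}b,\qquad F(b)=4b .$$

Let $D$ be the largest power of two for which the $D$-fold iterate of $F$, evaluated at $D$, is at most $(\log h^{-1})^{1/2}$. Then, respectively,

$$D\ge c\log^*h^{-1},\qquad D\ge c\,\frac{\log\log h^{-1}}{\log\log\log h^{-1}},\qquad D\ge c\log\log h^{-1}.\tag{4.9}$$

For (a), this follows because $e^{3b}\le\exp(e^b)$ when $b\ge2$. For (b) and (c), it follows on taking logarithms. We may assume that $D\ge4$.

Put $\ell=Dh$. Let $B_1,\dots,B_\nu$, where $\nu=1/(2\ell)$, be the even-numbered cells of length $\ell$. We call them *blocks*.

Let $\alpha_0\equiv1$ and $\alpha_i=1+g_i$. In cases (a) and (b), take $g_i=c_0\ell^\sigma\psi_{B_i}$ and $\epsilon=\ell^\sigma/2$. In case (c), take $g_i=\frac12\mathbf 1_{B_i}$ and $\epsilon=\frac12$. Then

$$\alpha_i\in\Theta_K,\qquad|g_i|\le\epsilon\le\tfrac12,\qquad\|g_i\|^2\ge c\epsilon^2\ell .$$

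Define $b_D=D$, $b_{k-1}=F(b_k)$ for $2\le k\le D$, and $b_0=\log\nu$. For small $h$,

$$b_{k-1}\ge F(b_k)\ge4b_k\qquad(1\le k\le D).$$

Put $\lambda_k=\nu e^{-b_k}$, so that $\lambda_0=1$ and $\lambda_k>2\lambda_{k-1}$. The likelihood ratio process of $\alpha_i$ against $\alpha_0$ is

$$\Lambda_i(t)=\exp\Big\{\int_0^t\log(1+g_i)\,\mathrm dN-\int_0^tg_iY\Big\}.$$

Outside the blocks, set $Y=n$. Divide each block $B_i$ into $D$ cells of length $h$, and give them *ranks* $1,\dots,D$ from left to right. In the cell of rank $k$, set $Y=n$ up to and including the first time at which $\Lambda_i\ge\lambda_k$. Set $Y=0$ for the rest of that cell.

Call the cell *stopped* if the level $\lambda_k$ is reached in it. Every other cell of length $h$ has exposure $nh$.

*Step 2. The alternatives cannot be detected.* A jump multiplies $\Lambda_i$ by at most $3/2$. By induction on $k$, we have $\Lambda_i\le2\lambda_k$ throughout the cell of rank $k$.

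Under $P_0$, the $\Lambda_i$ are therefore bounded martingales with mean 1. They vary on disjoint blocks, so their terminal values are uncorrelated. For $\bar P=\nu^{-1}\sum_iP_i$, it follows that

$$\chi^2(\bar P,P_0)\le\nu^{-2}\sum_i\mathrm E_0\Lambda_i(1)^2\le2\lambda_D/\nu=2e^{-D}\le\tfrac14.\tag{4.10}$$

*Step 3. The stopped cells.* Let $I=(t,t']$ have rank $k$ in $B_i$. If $I$ is stopped, then $\Lambda_i(t')\ge\lambda_k$. By Markov's inequality,

$$P_0(I\text{ is stopped})\le e^{b_k}/\nu .$$

Applying (3.1) with $1+g=(1+g_i)^2$ gives

$$\mathrm E_0\big[\Lambda_i(t')^2e^{-\epsilon^2Y(I)}\big]\le\mathrm E_0\Lambda_i(t)^2\le2\lambda_{k-1}.$$

Hence

$$P_0\{I\text{ is stopped},\ \epsilon^2Y(I)\le b_{k-1}/4\}\le\frac{2\lambda_{k-1}}{\lambda_k^2}e^{b_{k-1}/4}=\frac2\nu e^{2b_k-3b_{k-1}/4}\le\frac2\nu e^{-b_k}.$$

Let $G$ be the event that, for every $k$, there are at most $e^{2b_k}$ stopped cells of rank $k$, and each of them has

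$$Y(I)\ge b_{k-1}/(4\epsilon^2).$$

The preceding bounds give $P_0(G^c)\le3\sum_{k=1}^De^{-b_k}\le3De^{-D}\le\frac14$. By (4.10) and Lemma 3.6, every estimator satisfies

$$\max_i\mathrm E_i[\|\tilde\alpha-\alpha_i\|^2\mathbf 1_G]\ge c\epsilon^2\ell.\tag{4.11}$$

The right side is of order $D^\gamma h^\gamma$ in cases (a) and (b), and of order $Dh$ in case (c).

*Step 4. The realized exposure.* We show that, on $G$, $\Psi(Y)\le Ch^\gamma$ in cases (a) and (b), and $\Psi(Y)\le Ch$ in case (c).

(a) Take $n=\lceil h^{-\gamma-1}\rceil$. A stopped cell of rank $k$ has $v_I\le\ell^{2\sigma}/b_{k-1}\le\ell^{2\sigma}e^{-3b_k}$. Therefore

$$V_h(Y)\le\frac1{nh}+h\ell^{2\sigma}\sum_{k=1}^De^{-b_k}\le h^\gamma(1+D^\gamma e^{-D})\le Ch^\gamma .$$

(b) Take $n=\lceil h^{-\gamma-2}\rceil$. The cells of length at least $h$ with $Y(I)\ge nh$ contribute at most $(1+\log_2h^{-1})/(nh)\le h^\gamma$ to $V_h(Y)$.

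Any other cell of length at least $h$ lies within a block, and begins with a stopped cell, of rank $k$ say. For each $k$ there are at most $De^{2b_k}$ such cells. Each has $v_I\le\ell^{2\sigma}/b_{k-1}$ and $\tau_I^2\ge h^{2\sigma}D^{2\kappa}$, so that $\tau_I^2/v_I\ge4b_k$. Their total contribution is at most

$$\sum_{k=1}^DDe^{2b_k}\,\ell^\gamma e^{-4b_k}\le D^{\gamma+2}e^{-2D}h^\gamma\le Ch^\gamma .$$

(c) Take $n$ to be a sufficiently large fixed integer power of $h^{-1}$. A stopped cell of rank $k$ has $Y(I)\ge4b_k$. Therefore

$$\sum_{|I|=h}e^{-Y(I)}\le h^{-1}e^{-nh}+De^{-2D}\le1,$$

and so $\Gamma(Y)\le h$.

To bound $\Phi(Y)$, recall that $\gamma>1$, and that $D$ and $b_1$ are at most $(\log h^{-1})^{1/2}$. If $p=2$, evaluation of (2.3) at scale $2\ell$ gives

$$\Phi(Y)\le(2\ell)^\gamma+(n\ell)^{-1}\le Ch.$$

If $p>2$, evaluate (2.3) at scale $\ell$. At most $De^{2b_1}$ blocks contain a stopped cell. The cells within one such block contribute at most $\sum|I|\tau_I^2\le C\ell^\gamma$. Every other cell has $Y(I)\ge n|I|/2$. Hence

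$$\Phi(Y)\le CDe^{2b_1}\ell^\gamma+\sum_{j\ge0}\min\big(2^{j+1}/n,\ \ell^{2\sigma-2\kappa}2^{-2\kappa j}\big)\le Ch,$$

by the choice of $n$.

*Step 5. Enforcing the bound on every path.* Given a small $\rho$, choose the largest $h\in H$ for which the bound of Step 4 is at most $\rho$. Then $\Psi(Y)\le\rho$ on $G$. By (4.9), the right side of (4.11) is at least $c\rho\,\Pi(\rho)$. The assertions about $n$ also hold.

Modify the rule as follows. Whenever it calls for a suspension, form the exposure $y^*$ which agrees with $Y$ so far, is zero for the rest of the current cell, and equals $n$ afterwards. If $\Psi(y^*)\le\rho$, carry out the suspension. Otherwise keep $Y=n$ until time 1.

The final exposure is either the last accepted $y^*$ or the constant $n$. The constant $n$ has $\Psi\le\rho$, because $\Psi$ is non-increasing and $G$ is non-empty. Thus $\Psi(Y)\le\rho$ on every path.

For a path in $G$, each $y^*$ dominates the exposure given by the original rule. No suspension is then refused, and the two rules agree. By the density formula of Section 3.1, they give the same law on $G$ for each $\alpha_i$. Hence (4.11) holds for the modified rule as well. □
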